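\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Time Selection Meets VC Theory \\ (and regret comes down to pairs)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifting, adaptive, discounted, time-selection and multi-group regret all compare a forecaster with a family of weighted sequences. We determine the families against which sublinear regret is possible. The answer depends only on how pairs of sequences contradict each other. A pairwise complexity $\rho$ places the minimax regret over $T$ rounds between $\rho/20$ and $5\sqrt{\rho T}$, for every family and every number of actions, and both ends are attained up to constants. For classes of specialists (sleeping experts) with known contexts, the minimax regret is $\sqrt{DT}$ up to a logarithmic factor, where $D$ is a VC dimension of the sets on which two specialists conflict. The same dimension characterizes multi-group PAC learnability. When contexts are revealed online, a Littlestone dimension of pairs decides whether the regret is zero, $\sqrt T$ up to polylogarithmic factors, or linear.
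\end{abstract}

\section{Introduction}

In online linear optimization on the simplex, a forecaster repeatedly spreads a unit of mass over $d$ actions and then learns their losses. Ordinary regret compares its total loss with that of the best action. Many stronger criteria let the comparator change its advice and also choose how much each round counts. Examples are shifting regret~\cite{HW98}, adaptive regret~\cite{HS09}, discounted regret~\cite{CL06}, and regret against specialists or time-selection functions~\cite{FSSW97,BM07}. Cesa-Bianchi, Gaillard, Lugosi and Stoltz~\cite{CGLS12} wrote all of these as a single \textsl{generalized regret} against sequences of nonnegative vectors. They showed that fixed share controls it for sequences of small total variation. Later work strengthened and related the guarantees for particular families (see, e.g., \cite{DGS15,WZZ26,YYZ26}). The same criterion underlies multi-group learning, where a predictor must do well on each of many overlapping subpopulations~\cite{BL20,RY21,TH22,DHL24}.

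We ask against which families the generalized regret can be made sublinear, by any forecaster. When every round has weight one the answer is classical. It is given by Rademacher averages~\cite{CFHHSW97,RST15} and, for classes of binary experts, by the VC and Littlestone dimensions~\cite{Lit88,BPS09}. For weighted families, the general results we know of are sufficient conditions. They require the family to be finite or to carry a prior~\cite{FSSW97,BM07,Leh03}, or they require uniform convergence for advice and weights together~\cite{RST11,TH22}. We will see that uniform convergence is not necessary. Nor is the question settled by the theory of partial concepts~\cite{AHHM21}, in which a concept is charged for abstaining: a partial class of Littlestone dimension one can force linear regret here. Closest in spirit is the work of Hu and Peale~\cite{HP23}, who use dimensions of pairs of classes to characterize a different task, comparative learning.

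In this paper we give necessary and sufficient conditions, all stated in terms of pairs of comparators. Theorem~\ref{th:main} treats arbitrary families in the setting of~\cite{CGLS12}. Theorem~\ref{th:alg} gives an explicit forecaster whose regret depends only on the number of ways in which a single comparator can be contradicted. From these we derive nearly tight rates for arbitrary classes of specialists, and a characterization of multi-group PAC learnability. Theorem~\ref{th:online} characterizes learnability when specialists react to contexts that an adversary reveals one at a time. Our concern is what can be achieved, and we make no claim of computational efficiency.

\section{Preliminaries}

Let $\Delta_d$ be the probability simplex in $\R^d$, with $d\ge2$ and corners $e_1,\dots,e_d$. We write $|z|=\sum_i z_i$ for the sum of the coordinates of a vector $z$. At each round $t=1,\dots,T$,
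\begin{enumerate}
\item the forecaster chooses $p_t\in\Delta_d$;
\item the environment reveals $\ell_t\in[0,1]^d$, and the forecaster pays $\ip{p_t}{\ell_t}$.
\end{enumerate}
A \textsl{comparator} is a sequence $u=(u_1,\dots,u_T)$ in $\R_+^d$ with weights $|u_t|\le1$. It is \textsl{awake} at round $t$ if $u_t\ne0$, and its \textsl{advice} is then $u_t/|u_t|$. Following~\cite{CGLS12}, the regret against $u$ is the sum of the terms
\[
r_t(u)=\ip{|u_t|\,p_t-u_t}{\ell_t}.
\]
The minimax regret of a nonempty family $\cU$ of comparators is
\[
V(\cU)=\inf_{\text{forecasters}}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{u\in\cU}\ \sum_{t=1}^T r_t(u).
\]

A forecaster assigns a point of $\Delta_d$ to each history. Forecasters thus form a compact convex set in the product topology, on which the regret is affine and continuous. The minimax theorem~\cite{Sion58} gives
\begin{equation}\label{eq:bayes}
V(\cU)=\sup_{\P}\ \inf_{\text{forecasters}}\ \E\sum_{t=1}^T r_t(u),
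\end{equation}
where $\P$ ranges over the finitely supported joint laws of $(\ell_1,\dots,\ell_T,u)$.

Our main tool is a prior under which comparators disagree as widely as possible. The next lemma is a quadratic version of the optimality condition for log-optimal portfolios~\cite[Chapter~16]{CT06}. A distribution in place of an argument means that this argument is averaged.

\begin{lemma}\label{lem:prior}
Let $\cU$ be finite, let $\kappa_1,\dots,\kappa_T:\cU\times\cU\to\R_+$ be symmetric, and let $I$ be the set of $t$ for which $\kappa_t$ is not identically zero. There is a distribution $\mu$ on $\cU$ such that $\kappa_t(\mu,\mu)>0$ for all $t\in I$ and
\[
\sum_{t\in I}\frac{\kappa_t(u,\mu)}{\kappa_t(\mu,\mu)}\le T\qquad\text{for all }u\in\cU .
\]
\end{lemma}
\begin{proof}
Let $\mu$ maximize $\prod_{t\in I}\kappa_t(\mu,\mu)$. The maximum is positive, as the uniform distribution shows. The derivative of the logarithm of the product, from $\mu$ towards the point mass at $u$, equals $2\sum_{t\in I}\bigl(\kappa_t(u,\mu)/\kappa_t(\mu,\mu)-1\bigr)$. It cannot be positive.
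\end{proof}

\section{A pairwise complexity for the generalized regret}

For $z,z'\in\R^d$ define
\[
z\wedge z'=|z'|\,z-|z|\,z'.
\]
This product is bilinear and antisymmetric, and its coordinates sum to zero. For two comparators, $u_t\wedge v_t$ is the difference of their advice multiplied by both weights. It is nonzero exactly when both are awake and their advice differs, in which case we say that they \textsl{conflict}. The \textsl{conflict complexity} of $\cU$ is
\[
\rho(\cU)=\sup_{v\in\cU}\ \sup_{X}\ \E\sup_{u\in\cU}\sum_{t=1}^T\ip{u_t\wedge v_t}{X_t},
\]
where $X$ ranges over martingale difference sequences with values in $[-1,1]^d$ on finite filtered probability spaces. We call $v$ the \textsl{anchor}. For $d=2$, independent random signs $\sigma_t$ are extremal by convexity, so that $\rho$ is an ordinary Rademacher average:
$\rho(\cU)=2\sup_v\E\sup_u\sum_t\sigma_t\det(u_t,v_t)$.

\begin{theorem}\label{th:main}
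For all $d$ and $T$ and every nonempty family $\cU$ of comparators,
\[
\frac{\rho(\cU)}{20}\ \le\ V(\cU)\ \le\ 5\sqrt{T\rho(\cU)}\,.
\]
In particular, a sequence of families $\cU_T$ admits regret $o(T)$ if and only if $\rho(\cU_T)=o(T)$.
\end{theorem}

Neither side can be improved beyond constants. If all weights equal one, playing an action of least conditional expected loss in~\eqref{eq:bayes} shows that $V\le\rho$. For the other side, arrange $T=n^2m$ rounds in an $n\times n$ grid with $m$ rounds per cell. Let one kind of comparator recommend action~1 on an arbitrary subset of a row, and another kind recommend action~2 on an arbitrary subset of a column. Each has weight one on its subset and sleeps elsewhere. Two comparators conflict at most $m$ times, so $\rho\le2m$. Now draw each loss uniformly from $\{(0,1),(1,0)\}$. For each row and each column, take the comparator that is awake exactly when its action has zero loss. These $2n$ regrets add up to the forecaster's loss, whose mean is $T/2$. Hence $V\ge T/(4n)=\sqrt{mT}/4$.

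The lower bound uses losses that leave the forecaster indifferent between all its actions.

\begin{lemma}\label{lem:low}
Let $X$ be a martingale difference sequence in $[-1,1]^d$ for a filtration $(\cF_t)$ on a finite probability space. Let $z$ be a sum of $k$ random elements of $\cU$, and put $\bar z_t=\E[z_t\mid\cF_{t-1}]$. Then $\E\sum_t\ip{z_t\wedge\bar z_t}{X_t}$ is at most $4k^2V(\cU)$ in absolute value.
\end{lemma}
\begin{proof}
Let $b_t=\E[\,|z_t|X_t\mid\cF_{t-1}]$ and
\[
\ell_t=\tfrac12\mathbf 1+\frac{b_t-|\bar z_t|X_t}{4k}\in[0,1]^d .
\]
For any forecaster, $p_t$ is $\cF_{t-1}$-measurable. The $k$ instantaneous regrets add up to $\ip{|z_t|p_t-z_t}{\ell_t}$. In its conditional expectation the terms containing $p_t$ cancel, and what remains is
\[
\frac{|\bar z_t|\,\E[\ip{z_t}{X_t}\mid\cF_{t-1}]-\ip{\bar z_t}{b_t}}{4k}
=\frac{\E[\ip{z_t\wedge\bar z_t}{X_t}\mid\cF_{t-1}]}{4k}.
\]
The expected sum over $t$ is at most $k$ times the worst-case regret of the forecaster. The same argument applies to $-X$.
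\end{proof}

For the upper bound we split the rounds in two. On one part, the comparators almost agree with a default prediction, so the complexity of their weights is irrelevant. On the other part, the weights can be recovered from conflicts with anchors.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Both $V$ and $\rho$ are continuous in $\cU$ for the Hausdorff distance, so we may assume that $\cU$ is finite.

\textsl{Lower bound.} Fix $v$ and $X$, let $u$ be a random maximizer in the definition of $\rho$, and put $\bar u_t=\E[u_t\mid\cF_{t-1}]$. We have
\[
u_t\wedge v_t=(u_t+v_t)\wedge(\bar u_t+v_t)-u_t\wedge\bar u_t-v_t\wedge\bar u_t .
\]
The last term is $\cF_{t-1}$-measurable, so its product with $X_t$ has mean zero. Lemma~\ref{lem:low} with $z=u+v$ and with $z=u$ gives $\rho\le16V+4V$.

\textsl{Upper bound.} Take $\mu$ and $I$ from Lemma~\ref{lem:prior} with $\kappa_t(u,v)=\|u_t\wedge v_t\|_1$. Outside $I$ all awake comparators give the same advice, and following it incurs no regret. For $t\in I$ define
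\[
\bar v_t=\E_{v\sim\mu}v_t,\qquad q_t=\bar v_t/|\bar v_t|,\qquad
u_t^\circ=u_t-|u_t|q_t,\qquad s_t=\E_{v\sim\mu}\|v_t^\circ\|_1\le2|\bar v_t| .
\]
Then
\begin{equation}\label{eq:id}
u_t\wedge\bar v_t=|\bar v_t|\,u_t^\circ
\qquad\text{and}\qquad
u_t\wedge v_t=|v_t|\,u_t^\circ-|u_t|\,v_t^\circ .
\end{equation}
The first identity gives $\kappa_t(u,\mu)\ge|\bar v_t|\,\|u_t^\circ\|_1$, and the second gives $\kappa_t(\mu,\mu)\le2|\bar v_t|s_t$. Therefore $\sum_{t\in I}\|u_t^\circ\|_1/s_t\le2T$ for every $u\in\cU$.

Fix $\eps>0$ and let $S=\{t\in I:s_t>2\eps\}$. On $I\setminus S$ we play $q_t$. Then $r_t(u)\le\frac12\|u_t^\circ\|_1$, so these rounds contribute at most $2\eps T$.

For the rounds in $S$, fix a law $\P$ in~\eqref{eq:bayes} and let $m_t$ be the conditional mean of $\ell_t$ given the past losses. We play a minimizer $p_t$ of $\ip{\cdot}{m_t}$. Set $Y_t=m_t-\ell_t$ and $\zeta_t=\ip{q_t-p_t}{Y_t}$. These are martingale differences with values in $[-1,1]^d$ and $[-2,2]$, and
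\[
r_t(u)\le\ip{u_t-|u_t|p_t}{Y_t}=\ip{u_t^\circ}{Y_t}+|u_t|\,\zeta_t .
\]
Let $g_t^v$ be the vector of signs of $v_t^\circ$, and let $G_t=\E_{v\sim\mu}[\,|v_t|g_t^v\,]/|\bar v_t|\in[-1,1]^d$. Taking the inner product of the second identity in~\eqref{eq:id} with $g_t^v$ and averaging over $v$ yields
\[
s_t|u_t|=\ip{u_t\wedge\bar v_t}{G_t}-\E_{v\sim\mu}\ip{u_t\wedge v_t}{g_t^v}.
\]
Consequently, for $t\in S$,
\[
r_t(u)\le\E_{v\sim\mu}\ip{u_t\wedge v_t}{X_t^v},
\qquad\text{where}\quad
X_t^v=\frac{Y_t}{|\bar v_t|}+\frac{\zeta_t}{s_t}\,(G_t-g_t^v).
\]
Put $X_t^v=0$ outside $S$. On $S$ we have $s_t>2\eps$ and $|\bar v_t|>\eps$. So for each fixed $v$, the sequence $X^v$ is a martingale difference sequence with coordinates bounded by $3/\eps$. The rounds in $S$ thus contribute at most $3\rho/\eps$ in expectation. We conclude that $V\le\inf_{\eps>0}(2\eps T+3\rho/\eps)=2\sqrt{6T\rho}$.
\end{proof}

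\section{Anchored update}

When $\rho$ is of order $\sqrt T$, Theorem~\ref{th:main} only gives regret of order $T^{3/4}$. We now obtain the rate $\sqrt T$ from a counting condition, with an explicit forecaster. Let $\cU$ be finite. The \textsl{trace} of $u$ on an anchor $v$ is the sequence that equals $u_t$ when $u_t\wedge v_t\ne0$ and is zero at all other rounds. Let $\cT_v$ be the set of traces on $v$ of the elements of $\cU$, and let $N$ be the largest cardinality of a set $\cT_v$.

Take $\mu$ and $I$ from Lemma~\ref{lem:prior} with $\kappa_t(u,v)=\ind\{u_t\wedge v_t\ne0\}$. Write $c_t=\kappa_t(\mu,\mu)$, and let $\beta_t(w)=\mu\{v:w\wedge v_t\ne0\}$ be the prior mass that opposes a vector $w\in\R_+^d$. The lemma reads
\begin{equation}\label{eq:budget}
\sum_{t\in I}\beta_t(u_t)/c_t\le T\qquad\text{for all }u\in\cU .
\end{equation}
In Algorithm~1 each anchor runs exponential weights over its own traces. An anchor drawn from $\mu$ sees $u_t$ with probability $\beta_t(u_t)$. We correct for this by importance weighting, as is done in bandit problems~\cite{ACFS02}.

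\medskip
\noindent\begin{minipage}{\textwidth}
\rule{\linewidth}{.5pt}

\textbf{Algorithm 1:} The anchored forecaster.

\smallskip
\textbf{Parameter:} learning rate $\eta>0$.

\textbf{Initialization:} for each $v\in\cU$, let $\pi^v$ be uniform on $\cT_v$.

\textbf{For} each round $t=1,\dots,T$:
\begin{enumerate}
\item {[default round]} If some awake $u\in\cU$ has $\beta_t(u_t)<2\eta$, follow its advice. If no comparator is awake, predict arbitrarily. Leave the weights unchanged.
\item {[contested round]} Otherwise predict
\[
p_t\ \propto\ \sum_{v}\mu(v)\sum_{z\in\cT_v:\,z_t\ne0}\pi^v(z)\,\frac{z_t}{\beta_t(z_t)} .
\]
After observing $\ell_t$, multiply each $\pi^v(z)$ by $e^{\xi_t(z)-\lambda_t(z)}$ and renormalize each $\pi^v$, where
\[
\xi_t(z)=\frac{\eta\,r_t(z)}{\beta_t(z_t)},\qquad
\lambda_t(z)=\frac{4\eta^2|z_t|}{c_t}\qquad(\text{both zero if }z_t=0).
\]
\end{enumerate}
\rule{\linewidth}{.5pt}
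\end{minipage}

\begin{theorem}\label{th:alg}
For all loss sequences and all $u\in\cU$, Algorithm~1 satisfies
\[
\sum_{t=1}^Tr_t(u)\le\frac{\ln N}{\eta}+4\eta T .
\]
In particular, $V(\cU)\le4\sqrt{T\ln N}$.
\end{theorem}

The classical bound for time-selection functions~\cite{BM07} involves the logarithm of the size of the whole family. In Section~\ref{sec:app} we will see a family of size at least $2^T$ for which $N$ is polynomial in $T$.

\begin{proof}
We first note that
\begin{equation}\label{eq:cross}
c_t\le2\,\beta_t(w)\,\beta_t(w')\qquad\text{whenever } w\wedge w'\ne0 .
\end{equation}
Indeed, $w$ and $w'$ give different advice. Hence any two comparators that conflict at round $t$ can be ordered so that the first opposes $w$ and the second opposes $w'$.

Consider a default round in which the advice of $w$ is followed. If $u_t\wedge w=0$ then $r_t(u)=0$. Otherwise $t\in I$, and~\eqref{eq:cross} gives
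\begin{equation}\label{eq:default}
r_t(u)\le1\le4\eta\,\beta_t(u_t)/c_t .
\end{equation}

In a contested round, $c_t\ge2\eta\,\mu\{v:v_t\ne0\}\ge4\eta^2$. Thus $t\in I$, $\xi_t\in[-\frac12,\frac12]$ and $\lambda_t\in[0,1]$. On this range,
\begin{equation}\label{eq:exp}
e^{\xi-\lambda}=e^\xi-e^\xi(1-e^{-\lambda})\le1+\xi+\tfrac23\xi^2-\tfrac13\lambda .
\end{equation}
Let $\omega=\sum_v\mu(v)\pi^v$ be the current mixture of traces. For $z_t\ne0$, put $W(z)=\omega(z)|z_t|/\beta_t(z_t)$, and let $W$ be the sum of these numbers. The forecast $p_t$ is the average of the advice with weights $W(z)/W$. It follows that $\sum_z\omega(z)\xi_t(z)=0$ and that
\[
r_t(z)^2\le|z_t|\sum_{z':\,z'_t\wedge z_t\ne0}\frac{W(z')}{W}.
\]
We now use~\eqref{eq:cross} to charge the variance of each trace to the traces that oppose it:
\[
\sum_z\omega(z)\xi_t(z)^2
\le\eta^2\!\!\sum_{z,z':\,z'_t\wedge z_t\ne0}\frac{W(z)W(z')}{W\,\beta_t(z_t)}
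\le\frac{2\eta^2}{c_t}\sum_{z'}W(z')\beta_t(z'_t)
=\frac12\sum_z\omega(z)\lambda_t(z).
\]
Let $Z_t^v$ be the normalizing factor of $\pi^v$ at this round. By~\eqref{eq:exp} we get $\E_{v\sim\mu}Z_t^v\le1$, and hence $\E_{v\sim\mu}\ln Z_t^v\le0$.

Let $z^v$ be the trace of $u$ on $v$. Its weight starts at $1/N$ or more and never exceeds one. Summing over the contested rounds, we therefore have
\[
\sum_t\bigl(\xi_t(z^v)-\lambda_t(z^v)\bigr)\le\ln N+\sum_t\ln Z_t^v .
\]
When $v\sim\mu$, the vector $z_t^v$ equals $u_t$ with probability $\beta_t(u_t)$ and is zero otherwise. Averaging over $v$ gives
\[
\sum_t\bigl(\eta\,r_t(u)-4\eta^2\beta_t(u_t)/c_t\bigr)\le\ln N,
\]
again over the contested rounds. It remains to add~\eqref{eq:default} and to apply~\eqref{eq:budget}.
\end{proof}

\section{Applications}\label{sec:app}

A \textsl{specialist} on a context space $\cX$ is a map $h:\cX\to\{1,\dots,d\}\cup\{*\}$, where $*$ means asleep. Along contexts $x_1,\dots,x_T$ it defines the comparator $u_t=e_{h(x_t)}$, with $e_*=0$. The \textsl{conflict set} $C(h,v)$ of two specialists consists of the contexts at which both are awake and they differ. The \textsl{conflict dimension} of a nonempty class $\cH$ is
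\[
D=\sup_{v\in\cH}\ \mathrm{VC}\bigl(\{C(h,v):h\in\cH\}\bigr).
\]
For binary experts that never sleep, $D$ is the VC dimension of $\cH$.

\paragraph{Time selection with known contexts.} Let $V_T(\cH)$ be the largest minimax regret over all sequences of $T$ contexts, when the sequence is announced in advance. Time-selection functions that depend only on the round correspond to $x_t=t$.

\begin{corollary}\label{cor:vc}
For every class $\cH$ and all $T\ge1$,
\[
\tfrac1{40}\sqrt{T\min\{D,T\}}\ \le\ V_T(\cH)\ \le\ 8\sqrt{DT\ln(dT)}\,.
\]
\end{corollary}

As a first example, consider sequences that change their action, wake up or fall asleep at most $m$ times. They have $D\le2m+1$, and we recover a shifting bound of order $\sqrt{(m+1)T\ln(dT)}$.

Next let $\cX=\R^2$, and let each specialist recommend either action~1 on a convex set or action~2 on a line. Conflict sets are convex subsets of lines, and $D=2$. The regret is therefore $O(\sqrt{T\ln T})$ on every set of points. Yet the regions where specialists are awake have infinite VC dimension, so uniform convergence fails.

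Finally, take one specialist that always recommends action~1, together with all those that recommend action~2 on some subset of an infinite domain. As a partial concept class this has Littlestone dimension one. However $D=\infty$, so the regret is linear.

\begin{proof}
Fix an anchor $v$. On the rounds where $v$ is awake, encode the trace of $h$ by the function equal to $h(x_t)$ if $x_t\in C(h,v)$ and to $v(x_t)$ otherwise. Suppose these functions shatter a set $S$ of rounds in Natarajan's sense. This means that there are labels $f_0(t)\ne f_1(t)$ such that every choice between them on $S$ is realized. The rounds of $S$ where $v(x_t)$ is one of the two labels are shattered by conflict sets with $v$. The other rounds are shattered by conflict sets with a specialist that realizes $f_0$. So $S$ has at most $2D$ elements. Natarajan's lemma~\cite[Lemma~29.4]{SB14} states that a class of Natarajan dimension $n$, on $T$ points and with $d$ labels, has at most $(Td^2)^n$ elements. Hence
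\begin{equation}\label{eq:count}
N\le(Td^2)^{2D},
\end{equation}
and Theorem~\ref{th:alg} gives the upper bound.

For the lower bound, let $D'=\min\{D,T\}\ge1$. Take $D'$ contexts shattered by the conflict sets of some $v$, and repeat each of them $n=\lfloor T/D'\rfloor$ times. On these rounds let $X_t=\sigma_t(\mathbf 1-2e_{v(x_t)})$ with independent signs $\sigma_t$, and let $X_t=0$ on the remaining ones. Then $\ip{u_t\wedge v_t}{X_t}$ equals $2\sigma_t$ at a conflict and zero otherwise. Khintchine's inequality gives
\[
\rho\ge2D'\,\E(\sigma_1+\dots+\sigma_n)_+\ge D'\sqrt{n/2}\ge\tfrac12\sqrt{D'T},
\]
and we apply Theorem~\ref{th:main}.
\end{proof}

\paragraph{Multi-group learning.} Let $(x,\ell)$ have an unknown law on $\cX\times[0,1]^d$. We take $\cX$ countable to avoid questions of measurability. The excess loss of a predictor $f:\cX\to\Delta_d$ against $h$ is
\[
\mathcal E(f,h)=\E\bigl[\ind\{h(x)\ne*\}\,\ip{f(x)-e_{h(x)}}{\ell}\bigr].
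\]
Call $\cH$ \textsl{learnable} if some rule maps i.i.d.\ samples to predictors $\hat f$ so that $\E\sup_h\mathcal E(\hat f,h)\le o(1)$ as the sample grows, uniformly over the law.

In multi-group classification~\cite{RY21,TH22}, one is given a family $\mathcal G$ of groups and a class $\mathcal C$ of binary classifiers, with the zero-one loss. The specialists are the restrictions of classifiers to groups. Learnability then means that a single randomized predictor asymptotically matches the best classifier of each group, simultaneously on all groups whose probability is bounded below.

\begin{corollary}\label{cor:pac}
A class of specialists is learnable if and only if $D<\infty$. In particular, $(\mathcal G,\mathcal C)$ is multi-group learnable if and only if the sets
\[
g\cap\{x:\varphi(x)\ne\varphi'(x)\},\qquad g\in\mathcal G,\quad\varphi,\varphi'\in\mathcal C,
\]
form a class of finite VC dimension.
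\end{corollary}

\begin{proof}
Let $D<\infty$. Given $T$ examples, let $f_t(x)$ be the forecast of Algorithm~1 at round $t$ when the context $x_t$ is replaced by $x$, and let $f=\frac1T\sum_tf_t$. The function $f_t$ does not depend on the $t$-th example. Hence $\E\,\mathcal E(f,h)$ is the expected regret against $h$ divided by $T$. Now let $\hat f$ be the average of $n$ independent copies of $f$. For each fixed $(x,\ell)$, the variable $\ip{\hat f(x)-\E f(x)}{\ell}$ is centered and has variance at most $1/(4n)$. Therefore
\[
\E\sup_h\mathcal E(\hat f,h)\le\sup_h\mathcal E(\E f,h)+\frac1{2\sqrt n}
\le8\sqrt{\frac{D\ln(dT)}T}+\frac1{2\sqrt n}.
\]

Let $D=\infty$ and consider a rule using $n$ examples. Let $x$ be uniform on a set $S$ of $16n$ points shattered by the conflict sets of some $v$. Form $B\subseteq S$ by including each point independently with probability $1/3$. On $B$, give loss one to the action $v(x)$ and loss zero to the other actions. On $S\setminus B$, do the reverse. Choose $h$ with $C(h,v)\cap S=B$. Suppose the predictor puts mass $p$ on $v(x)$ at a point $x$ outside the sample. Averaged over $B$, its excess loss there is $(1-p)/3$ against $v$ and at least $p/3$ against $h$. At a sampled point, the two excess losses sum to at least $-1$. The expected sum is thus at least $\frac{15}{16}\cdot\frac13-\frac1{16}=\frac14$. So $\E\sup_h\mathcal E(\hat f,h)\ge1/8$ for some $B$.

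For the last claim, each conflict set is the intersection of two of the displayed sets. If these have finite VC dimension, then $D<\infty$. Conversely, let $D<\infty$ and suppose the displayed sets shatter a set $S$ of $m$ points. They are themselves conflict sets, so $S\subseteq C(v,v')$ for some $v,v'$. On $S$, an awake specialist conflicts with $v$ or with $v'$, so every specialist is determined there by its two traces. Counting pairs of specialists with~\eqref{eq:count} gives $2^m\le(4m)^{8D}$, which bounds $m$.
\end{proof}

\section{Extensions and open questions}

\subsection{Contexts revealed online}

Suppose now that the environment reveals $x_t$ only at the start of round $t$, as in the original model of specialists~\cite{FSSW97}. Denote the minimax regret by $V_T^{\mathrm{on}}(\cH)$. Clearly $V_T^{\mathrm{on}}\ge V_T$.

Fix two actions $i\ne j$. The \textsl{vote} of a pair $(h,h')$ at $x$ is the set $\{h(x),h'(x)\}\cap\{i,j\}$. A \textsl{vote tree} is a complete binary tree whose internal nodes carry contexts, and in which the two edges leaving each node carry distinct nonempty subsets of $\{i,j\}$. For every branch, some pair in $\cH^2$ must cast the indicated votes along that branch. The \textsl{vote dimension} $K$ of $\cH$ is the supremum of the depths of vote trees, over all $i\ne j$.

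\begin{theorem}\label{th:online}
Let $\cH$ be a class of specialists with vote dimension $K$. For all $T\ge1$:
\begin{enumerate}
\item if $K=0$, then $V_T^{\mathrm{on}}(\cH)=0$;
\item if $0<K<\infty$, then, with $\Lambda=(K+1)2^{K+1}$,
\[
\sqrt T/40\ \le\ V_T^{\mathrm{on}}(\cH)\ \le\ 2d^2\sqrt T\,\bigl(54\Lambda\ln(5T)\bigr)^{\Lambda};
\]
\item if $K=\infty$, then $V_T^{\mathrm{on}}(\cH)\ge T/16$.
\end{enumerate}
\end{theorem}

The Littlestone dimension of the conflict sets cannot take the place of $K$. To see this, let $\cX$ be the infinite binary tree. To each infinite path associate the specialist that is awake on the path and recommends its next turn. Conflict sets have at most one point, so the regret is $O(\sqrt{T\ln T})$ when contexts are known. But $K=\infty$, so it is linear when they are not.

\begin{proof}
We have $K=0$ exactly when no two specialists ever conflict, and the forecaster can then follow the common advice. Otherwise $D\ge1$, and Corollary~\ref{cor:vc} gives the lower bound in the second case. The upper bound is proved in Appendix~\ref{app:online}.

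For the third case, note that the proof of Lemma~\ref{lem:low} applies to $V_T^{\mathrm{on}}$ provided that $x_t$ is $\cF_{t-1}$-measurable. Follow a random branch of a vote tree of depth $T$, chosen by independent signs $\sigma_t$. Let $z$ be the sum of the two comparators of a pair that realizes this branch. Let $z_t^\pm$ be the conditional mean of $z_t$ given the past signs and $\sigma_t=\pm1$. Some action belongs to exactly one of the two votes at $x_t$. Its coordinate is at least one in one of the vectors $z_t^\pm$ and zero in the other, and both vectors have weight at least one. Hence $\|z_t^+\wedge z_t^-\|_1\ge2$. Take $X_t$ to be $\sigma_t$ times the vector of signs of $z_t^+\wedge z_t^-$. Then
\[
\E[\ip{z_t\wedge\bar z_t}{X_t}\mid\cF_{t-1}]=\tfrac12\|z_t^+\wedge z_t^-\|_1\ge1,
\]
and Lemma~\ref{lem:low} with $k=2$ gives $T\le16V_T^{\mathrm{on}}$.
\end{proof}

\subsection{Remaining gaps}

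The conditions above are necessary and sufficient, but the rates are not all tight. We do not know whether the factor $\ln T$ in Corollary~\ref{cor:vc} is needed, nor the right dependence on $K$ in Theorem~\ref{th:online}. The proof of Corollary~\ref{cor:pac} uses about $D/\eps^4$ examples for accuracy $\eps$, up to logarithms, where one may hope for $D/\eps^2$. Also, our bounds scale with $T$, whereas those of~\cite{CGLS12} scale with the total weight of the comparator. For pairwise complexities this is unavoidable: in the grid example with $m=1$ we have $\rho\le2$, and yet the regret is at least a quarter of the largest total weight.

\appendix

\section{Proof of the upper bound in Theorem~\ref{th:online}}\label{app:online}

We first show that the conflicts of a pair can be predicted with few mistakes, by predictions that each member of the pair can check alone. We then apply this to two independent draws from a posterior distribution.

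\subsection{Predicting the conflicts of a pair}

Fix $i\ne j$. The \textsl{pattern} of $(h,h')$ at $x$ is the pair of bits $(\ind\{h(x)=i\},\ind\{h'(x)=j\})$. The patterns $10$, $01$ and $11$ imply the votes $\{i\}$, $\{j\}$ and $\{i,j\}$ respectively. A \textsl{box} is one of the three product sets $\{00,01\}$, $\{00,10\}$ and $\{11\}$. Two patterns are \textsl{incompatible} if no box contains both. Any set of pairwise compatible patterns lies in a box.

The \textsl{rank} of a set $\mathcal P\subseteq\cH^2$ is the largest depth of a complete binary tree of contexts in which sibling edges carry incompatible patterns and every branch is realized by a pair in $\mathcal P$. The empty set has rank $-1$.

\begin{lemma}\label{lem:rank}
The rank $k$ of $\cH^2$ satisfies $k+1\le\Lambda$.
\end{lemma}
\begin{proof}
We adapt Hodges' extraction of thresholds from a tree, as presented in~\cite{ALMM19}. A \textsl{subtree} of depth $n\ge1$ consists of a node together with a subtree of depth $n-1$ on each of its two sides, and a subtree of depth zero has no internal node. Suppose the internal nodes of a tree of depth $m+n-1$ are colored red and blue. Then there is a red subtree of depth $m$ or a blue subtree of depth $n$. This follows by induction: if the root is red, apply the claim for $(m-1,n)$ to both sides, and proceed symmetrically if it is blue.

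Let $m=2^{K+1}-1$, and suppose that there is a tree as in the definition of the rank with depth $m(K+1)+K=\Lambda-1$. Fix a realizing pair for each leaf. A subtree with no edge $00$ is a vote tree, so its depth is at most $K$. Hence there is a subtree of depth $m(K+1)$ in which every node has the edges $00$ and $11$. We work inside this subtree.

No specialist $h$ equals $i$ at all nodes of a subtree of depth $K+1$. Otherwise, pairing $h$ with the second members of the realizing pairs would give a vote tree of that depth, with patterns $10$ and $11$. So every subtree of depth $n\ge K$ contains one of depth $n-K$ on which $h\ne i$.

Now repeat the following step for $l=1,\dots,m$. Let $x_l$ be the root of the current subtree, and let $h_l$ be the first member of a pair at a leaf on its $00$ side. Pass to a subtree of its $11$ side on which $h_l\ne i$, losing $K+1$ levels in total. At the end, let $(h_{m+1},h')$ be a pair at a leaf on the $11$ side of $x_m$. Then $h'(x_l)=j$ for all $l$, and $h_n(x_l)=i$ if and only if $l<n$. Binary search among the $2^{K+1}$ pairs $(h_n,h')$ gives a vote tree of depth $K+1$, with patterns $01$ and $11$. This is a contradiction.
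\end{proof}

Consider the following variant of Littlestone's algorithm~\cite{Lit88}, run on a pair $(h,h')$. Start with $\mathcal P=\cH^2$. At a context $x_t$, look at the patterns to which $\mathcal P$ can be restricted without lowering its rank. They are pairwise compatible, since otherwise we could build a deeper tree. Announce a box that contains them, breaking ties by a fixed rule. If the true pattern lies outside the box, count a \textsl{mistake} and restrict $\mathcal P$ to that pattern. Each mistake lowers the rank and $(h,h')$ stays in $\mathcal P$, so there are at most $k$ mistakes.

A \textsl{record} $s$ is a list of the times and patterns of at most $k$ mistakes. There are at most $(5T)^k$ records. Let $t(s)$ be the last time in $s$, with $t(s)=0$ if $s$ is empty. A record and the contexts determine the announced boxes up to the next mistake. Boxes and single patterns are product sets. Therefore the pairs whose record begins with $s$ form a rectangle $R_s\times R_s'$, which depends only on $x_1,\dots,x_{t(s)}$. If there is no such pair, we set $R_s=R_s'=\emptyset$.

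Continue the announcements after $s$ without further restricting $\mathcal P$. For $h\in R_s$, let $\tau_s(h)$ be the first later round at which the bit of $h$ falls outside the first factor of the box, or $T+1$ if there is none. Define $\tau_s'$ on $R_s'$ in the same way with the second factor. We will use two consequences.
\begin{itemize}
\item[(a)] For $t>t(s)$, the pairs whose record before round $t$ is exactly $s$ form the rectangle $R_{s,t}\times R_{s,t}'=\{\tau_s\ge t\}\times\{\tau_s'\ge t\}$. For each $t$, these rectangles partition $\cH^2$.
\item[(b)] If $\tilde s$ extends $s$ by one mistake at time $t$, then $R_{\tilde s}\subseteq R_s$ and $R_{\tilde s}'\subseteq R_s'$. Moreover, $R_{\tilde s}\subseteq\{\tau_s=t\}$ or $R_{\tilde s}'\subseteq\{\tau_s'=t\}$. For given $s$ and $t$, at most three such extensions have a nonempty rectangle.
\end{itemize}

\subsection{A bound on the movement of a posterior}

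Write $\P_t$, $\E_t$ and $\Cov_t$ for conditioning on $\cF_t$, where $(\cF_t)_{t\le T+1}$ is a filtration on a finite probability space, and set $0/0=0$. The next lemma combines an entropy argument in the style of~\cite{RV16} with the energy inequality for increasing processes~\cite{Gar73}.

\begin{lemma}\label{lem:post}
Let $y_t\in[-1,1]$ be $\cF_{t+1}$-measurable. Let $E_1,\dots,E_n$ be disjoint events with union $E$, let $0<\delta\le\min\{1/n,1/4\}$, and put $L=240\ln^2(1/\delta)$. With probability at least $1-\delta^2$,
\[
\sum_{l=1}^n\max_t\P_t(E_l)+\sum_t\sum_{l=1}^n\frac{\Cov_t(y_t,\ind_{E_l})^2}{\P_t(E_l)}
\le L\Bigl(\max_t\P_t(E)+\delta\Bigr),
\]
where $t$ ranges over any fixed interval $t_0\le t\le T$.
\end{lemma}
\begin{proof}
Let $\phi(z)=z\ln(e/z)$, which is concave and increasing on $[0,1]$. Fix $l$ and let $Z_t=\P_t(E_l)$. Doob's maximal inequality gives
\[
\E_t\max_{t'\ge t}Z_{t'}\le\int_0^1\min\{1,Z_t/a\}\,da=\phi(Z_t).
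\]
Next, $\Cov_t(y_t,\ind_{E_l})=\E_t[y_t(Z_{t+1}-Z_t)]$. By the Cauchy--Schwarz inequality, and then by $\phi''(z)=-1/z$,
\[
\frac{\Cov_t(y_t,\ind_{E_l})^2}{Z_t}\le2\,\E_t\frac{(Z_{t+1}-Z_t)^2}{Z_{t+1}+Z_t}
\le4\bigl(\phi(Z_t)-\E_t\phi(Z_{t+1})\bigr).
\]
Let $A_t$ be the left-hand side of the lemma with time restricted to $[t_0,t]$, and let $A_{t_0-1}=0$. This process is adapted and nondecreasing. The two bounds above and concavity give
\[
\E_t[A_T-A_{t-1}]\le5n\,\phi\bigl(\P_t(E)/n\bigr).
\]

For $\theta\in[\delta,1]$, let $A^\theta$ be the process $A$ frozen just before $\P_t(E)$ first exceeds $\theta$. It is adapted, and $\E_t[A_T^\theta-A_{t-1}^\theta]\le b$ for all $t$, where $b=15\,\theta\ln(1/\delta)$. If $a_t$ denotes its increments, then $(A_T^\theta)^m\le m!\sum_{t_1\le\dots\le t_m}a_{t_1}\cdots a_{t_m}$. Summing out $t_m,t_{m-1},\dots$ by successive conditioning gives $\E(A_T^\theta)^m\le m!\,b^m$, so that $\E\exp(A_T^\theta/2b)\le2$. Hence, except with probability $\delta^3$,
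\[
A_T^\theta\le2b\ln(2/\delta^3)\le120\,\theta\ln^2(1/\delta).
\]
Take a union bound over the powers of two in $[\delta,1]$, of which there are at most $1/\delta$. The smallest such $\theta$ with $\theta\ge\max_t\P_t(E)$ satisfies $A_T^\theta=A_T$ and $\theta\le2(\max_t\P_t(E)+\delta)$.
\end{proof}

\subsection{The regret of the posterior vote}

The argument for~\eqref{eq:bayes} also applies with contexts. We may therefore fix a finitely supported joint law of the contexts, the losses and a specialist $H$. Let $\cF_t$ now be generated by everything observed before the forecast of round $t$, including $x_t$, and let $\cF_{T+1}$ be generated by all observations. Let $\mu_t$ be the conditional law of $H$ given $\cF_t$, and put $\alpha_{t,i}=\mu_t\{h:h(x_t)=i\}$.

The forecaster plays $p_t\propto\alpha_t$, and plays arbitrarily if $\alpha_t=0$. By antisymmetry, $\sum_{i,j}\alpha_{t,i}\,p_{t,j}\,\E_t[\ell_{t,j}-\ell_{t,i}]=0$. Its conditional expected regret at round $t$ is therefore
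\[
\sum_{i\ne j}p_{t,j}\,\Cov_t\bigl(\ell_{t,j}-\ell_{t,i},\,\ind\{H(x_t)=i\}\bigr).
\]
We bound the contribution of each ordered pair $(i,j)$ separately. Let $y_t=\ell_{t,j}-\ell_{t,i}$, and define a signed measure on $\cH$ by $\nu_t(R)=\Cov_t(y_t,\ind\{H\in R\})$. It satisfies $-2\mu_t\le\nu_t\le2\mu_t$. Let $A=\{h:h(x_t)=i\}$ and $B=\{h:h(x_t)=j\}$, with posterior masses $a$ and $b$. The term for $(i,j)$ is at most
\[
\theta_t=\frac{b\,|\nu_t(A)|}{a+b}\le\sqrt{ab}\le1 .
\]

\paragraph{One round.} Define
\[
M_t=\sum_{s:\,t(s)=t}\mu_t(R_s)\,\mu_t(R_s'),\qquad
J_t=\sum_{s:\,t(s)<t}\mu_t(R_{s,t}')\,\frac{\nu_t(R_{s,t})^2}{\mu_t(R_{s,t})}.
\]
Thus $M_t$ is the mass, under $\mu_t\otimes\mu_t$, of the pairs that cause a mistake at round $t$. Let $F$ be the union of those rectangles in (a) whose announced box is $\{11\}$. Every pair in the symmetric difference of $F$ and $A\times B$ causes a mistake. Since $b\,\nu_t(A)=(\nu_t\otimes\mu_t)(A\times B)$, the Cauchy--Schwarz inequality over the rectangles of $F$ gives
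\[
b\,|\nu_t(A)|\le2M_t+\sqrt{(ab+M_t)J_t}\,.
\]
If $ab>M_t$, we divide by $a+b\ge2\sqrt{ab}$. Otherwise we use $\theta_t\le\sqrt{ab}$. In both cases,
\begin{equation}\label{eq:oneround}
\theta_t\le\sqrt{M_t}+\sqrt{J_t}\,.
\end{equation}

\paragraph{Summing over rounds.} Let $m_s$ and $m_s'$ be the maxima of $\mu_t(R_s)$ and $\mu_t(R_s')$ over the rounds $t\ge t(s)$. Put $\delta=(5T)^{-(k+1)}$. For each record $s$, apply Lemma~\ref{lem:post} on these rounds to the events
\[
E_{s,l}=\{H\in R_s,\ \tau_s(H)=l\},\qquad t(s)<l\le T+1,
\]
and also to their primed counterparts. With probability at least $1-1/T$, all these inequalities hold, with right-hand sides $L(m_s+\delta)$ and $L(m_s'+\delta)$. We work on this event.

The set $\{\tau_s=l\}$ is determined by $x_1,\dots,x_l$, so its mass under $\mu_t$ equals $\P_t(E_{s,l})$ for all $t\ge l$. By (b), the extensions $\tilde s$ of $s$ by one mistake therefore satisfy
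\[
\sum_{\tilde s}m_{\tilde s}m_{\tilde s}'\le3L(m_s+\delta)m_s'+3Lm_s(m_s'+\delta)\le6L(m_sm_s'+\delta).
\]
There are at most $1/\delta$ records. By induction, the sum of $m_sm_s'$ over the records of length $n$ is at most $(12L)^n$. Hence $\Sigma=\sum_sm_sm_s'$ is at most $2(12L)^k$, and clearly $\sum_tM_t\le\Sigma$.

The event $\{H\in R_{s,t}\}$ is the disjoint union of the events $E_{s,l}$ with $l\ge t$. Using the Cauchy--Schwarz inequality once more,
\[
\sum_tJ_t\le\sum_sm_s'\sum_{t>t(s)}\sum_l\frac{\Cov_t(y_t,\ind_{E_{s,l}})^2}{\P_t(E_{s,l})}
\le L(\Sigma+1).
\]
From~\eqref{eq:oneround} we obtain
\[
\sum_t\theta_t\le\sqrt{T\Sigma}+\sqrt{TL(\Sigma+1)}\le\sqrt T\,(12L)^{(k+1)/2}.
\]
The exceptional event adds at most one to the expectation. Finally, $\sqrt{12L}\le54(k+1)\ln(5T)$, and $k+1\le\Lambda$ by Lemma~\ref{lem:rank}. Summing over the fewer than $d^2$ pairs $(i,j)$ completes the proof. \hfill$\square$

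\end{document}
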